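# Anchor-free upper confidence bounds for extreme Expected Shortfall and Conditional Tail Moments under a shape constraint. Finite-sample validity and exact asymptotic optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an upper confidence bound for the Expected Shortfall and the conditional tail moment of order $p$, at arbitrarily extreme levels, from $n$ i.i.d. positive losses. No anchor point or tuning parameter has to be chosen. The bound is valid for every $n$, at all levels simultaneously, provided the ratio of the tail moment to the $p$-th power of the quantile is finite and does not increase along the tail.

We then find the best accuracy that a valid bound can have at each individual distribution with a concave, mildly regular log-quantile curve, whether its tail is heavy or light. The regime is that of tail probabilities $O(1/n)$ and error probabilities $\delta\to0$ with $\log(1/\delta)=o(n)$. Our bound attains this accuracy, constant included, under a von Mises second-order condition with unknown parameter $\rho\le0$. It does so without any second-order condition when $\log(1/\delta)/\log\log n\to\infty$, and this threshold is sharp. For fixed $\delta$ and a heavy tail in the class with a smooth second-order term of power type, it attains the optimal rate with no $\log\log n$ penalty.

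*Keywords:* Extreme-value theory, risk measure estimation, shape constraint, adaptive confidence bound.

*MSC:* 60G70, 62G32, 62G15.

## 1. Introduction

Capital requirements often depend on a part of the loss distribution in which nothing has yet been observed. Let $X$ be a positive loss with continuous distribution function $F$ and quantile function $q$. Its Conditional Tail Moment (CTM) of order $p>0$ is [12]

$$\mathtt{CTM}_p(1-\alpha)=\frac1\alpha\int_0^\alpha q^p(1-u)\,du ,$$

and the Expected Shortfall (ES) is the case $p=1$. When $n\alpha$ stays bounded, one has to extrapolate from an intermediate order statistic, called the anchor [23]. The outcome can depend strongly on the choice of this anchor.

Allouche, Girard and Gobet [1] learn the extrapolation with a neural network. They control its approximation error and observe that it is stable with respect to the anchor, but they do not analyse its statistical error. Two questions remain. By how much can the true risk exceed what the sample suggests? Can this be answered without selecting an anchor?

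Asymptotic assumptions on the tail, of whatever order, give no finite-sample answer to the first question (Remark 2). We show that both questions have sharp answers under a qualitative assumption on one of the functions learned in [1], namely

$$\Psi_p(u)=\log\mathtt{CTM}_p(1-u)-p\log q(1-u). \tag{1}$$

We assume that $\Psi_p$ is finite and nondecreasing. This holds for all seven families simulated in [1], taking the absolute value in the Student case, and also for Weibull and lognormal losses. For i.i.d. samples, the results are as follows.

- An explicit bound covers the CTM at all levels simultaneously with probability at least $1-\delta$, for every $n$ (Theorem 3).
- Consider a distribution satisfying the concavity and regularity condition (V) below, and let $n\alpha=O(1)$, $\delta\to0$ and $\log(1/\delta)=o(n)$. We identify the smallest overestimation that a valid bound can achieve, even one designed for that distribution. Our bound attains it exactly under a von Mises second-order condition. It attains it at every such distribution when $\log(1/\delta)\gg\log\log n$ (Theorem 4).
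- Below that threshold, no valid bound attains it at every such distribution (Theorem 5).
- For heavy tails in this class with a smooth second-order term of power type, the optimal constant is explicit. For fixed $\delta$, the optimal rate is attained without knowing the second-order parameter (Corollary 6).

Finite-sample bounds on out-of-sample quantiles under a monotone hazard rate go back to Hanson and Koopmans [16] and Barlow and Proschan [4]. They use order statistics fixed in advance. Lam and Mottet [17] compute worst-case tail quantities under convexity of the density beyond a given threshold. For $p=1$, our assumption defines the class of decreasing generalized mean residual life [21], which extends the class studied in [18], and $\exp\Psi_1$ is the generalized Pareto curve of [6].

For the tail-index, the minimax rate is due to Hall and Welsh [15]. Adapting to an unknown second-order parameter is free pointwise [10], but costs a power of $\log\log n$ uniformly [7, 9]. Recent work gives non-asymptotic guarantees for adaptive estimators [20], conservative estimators based on large and moderate deviations [14], and honest confidence sets under a second-order bias of unknown exponent [24]. These results concern the tail-index.

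In method, the closest works are those on adaptive inference for shape-restricted regression curves [8, 11], and especially Armstrong's study of one-sided tests at a point [2], where a $\log\log n$ penalty appears. We borrow from them the idea of scanning over scales. The idea of spending an error budget according to past observations comes from sequential testing [13]. What is new, to our knowledge, is a valid extrapolation from the monotonicity of $\Psi_p$ alone, exact optimality at each individual distribution, and the determination of when this optimality is possible.

The bound and its properties are presented in Section 2. Section 3 applies them to classical distributions, and Section 4 concludes. Preliminary results are collected in Appendix A and proofs in Appendix B.

## 2. Extrapolation principle under a monotone moment ratio

Let $X_1,\dots,X_n$, $n\ge2$, be independent with common continuous distribution function $F$ on $(0,\infty)$. Denote the order statistics by $X_{1,n}\le\dots\le X_{n,n}$. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

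### 2.1. Theoretical framework

Levels are measured on a logarithmic scale, through the log-quantile curve

$$f(y)=\log q(1-e^{-y}),\qquad y>0 .$$

Validity only requires the following assumption.

**(M$_p$)** $\mathtt{CTM}_p$ is finite and $\Psi_p$ is nondecreasing on $(0,1)$.

This says that $\log\mathtt{CTM}_p(1-\alpha)$, the curve on which the network of [1] is trained, is concave in $\log(1/\alpha)$. Neither regular variation nor a density is needed.

Accuracy is studied at distributions satisfying a stronger condition.

**(V)** $f$ is concave, its right derivative $\gamma(\cdot)$ is positive, and $\gamma(y+1)/\gamma(y)\to1$ as $y\to\infty$.

We call $\gamma(\cdot)$ the *local index*. It decreases to a limit $\gamma_\infty\ge0$. If $\gamma_\infty>0$, then $\gamma_\infty$ is the usual tail-index and the last requirement in (V) is automatic. Let $\mathcal V_p$ be the class of distributions satisfying (V) with $p\gamma_\infty<1$. They all satisfy (M$_p$), because

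$$\exp\Psi_p(e^{-y})=\int_0^\infty e^{p\{f(y+x)-f(y)\}-x}\,dx$$

is finite and nonincreasing in $y$.

Some statements also use a second-order condition in von Mises form.

**(S)** For large $y$, $\gamma(\cdot)$ is continuously differentiable with $\gamma'<0$. There is $\rho\le0$ such that $\gamma'(y+x)/\gamma'(y)\to e^{\rho x}$ as $y\to\infty$, for all $x\in\mathbb R$.

Given $p$ and $\alpha$, a statistic $\widetilde B_n$ is a *$\delta$-honest bound* on a class of distributions if, for every $F$ in the class,

$$\mathbb P_F\big(\widetilde B_n<\mathtt{CTM}_p(1-\alpha)\big)\le\delta .$$

### 2.2. Basic properties

Define

$$s_p(y)=\frac{1-\exp\{-\Psi_p(e^{-y})\}}{p}.$$

This number depends on the whole tail beyond the level $y$, including the unobserved part. Under (M$_p$), it controls the extrapolation and is itself controlled by the quantiles *below* that level.

**Proposition 1.** *Assume (M$_p$). Then $s_p$ is nonincreasing with values in $(0,1/p)$, and:*

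*(i) $f(y')-f(y)\ge s_p(y')\,(y'-y)$ for all $0<y<y'$.*

*(ii) For all $u,\alpha\in(0,1)$, with $s=s_p(\log(1/u))$,*

$$\mathtt{CTM}_p(1-\alpha)\le\frac{q^p(1-u)}{1-ps}\Big(1\vee\frac u\alpha\Big)^{ps}.$$

**Remark 2.** Some restriction of this kind is necessary, by the argument of Bahadur and Savage [3]. Multiply $q(1-u)$ by a smooth monotone factor equal to $1$ for $u\ge\varepsilon/n$ and to a large constant for $u\le\varepsilon/(2n)$. The asymptotic assumptions of [1] are unaffected. The law of the sample moves by at most $\varepsilon$ in total variation, while the CTM becomes arbitrarily large. A $\delta$-honest bound under those assumptions is therefore infinite with probability at least $1-\delta$.

Under our assumptions, only upper bounds can be extrapolated. Lowering the local index towards zero beyond $y=\log(n/\varepsilon)$ preserves membership of $\mathcal V_p$. Hence an honest lower bound on $\mathcal V_p$ is at most $q^p(1-\varepsilon/n)$ with probability at least $1-\delta-\varepsilon$, however small $\alpha$ is.

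### 2.3. Construction of the bound

Fix $\delta\in(0,1)$. Introduce the scaled log-spacings

$$Z_i=i\log(X_{n-i+1,n}/X_{n-i,n}),\qquad 1\le i<n,$$

and the function $\phi(w)=-w-\log(1-w)$ on $[0,1)$.

*Blocks and windows.* Put $k(y)=\lceil ne^{-y}\rceil$. The block $I(y,y')$ is the set $\{i:k(y')\le i<k(y)\}$, and $\bar Z(y,y')$ is the mean of the $Z_i$ over it. For integers $j\ge0$ and $m\ge1$, the window $(j,m)$ consists of the $m^2$ blocks

$$I(b_r,b_r+1/m),\qquad b_r=j+(r-1)/m,\quad r=1,\dots,m^2 .$$

We only keep windows whose blocks are all nonempty, which forces $j<H:=\lceil\log n\rceil$. With $N_r$ and $\bar Z_r$ the sizes and means of the blocks, let

$$W_{j,m}(s)=\sum_{r=1}^{m^2}N_r\,\phi\big((1-\bar Z_r/s)_+\big),\qquad s>0 .$$

This is a one-sided likelihood ratio statistic for exponential variables. It is nondecreasing in $s$ and tends to infinity with $s$.

*Sharing the error probability.* Set $D_0=D_1=D_2=0$ and, for $3\le j<H$,

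$$D_j=\sqrt{k(j)}\,\log_+\frac{\bar Z(j-3,j-2)}{\bar Z(j-1,j)} .$$

For $0\le j<H$, with $S_{-1}=1$, define

$$a_j=\frac1{1+D_j}+\frac1H,\qquad S_j=S_{j-1}+a_j,\qquad \pi_j=\frac1{S_{j-1}}-\frac1{S_j}. \tag{2}$$

The weights $\pi_j$ sum to less than one. They are small while the local index is still visibly falling, so the error probability is saved for the levels at which it flattens.

*Slope and anchor.* Let $x_{j,m}=\log\{2m(m+1)/(\delta\pi_j)\}$ and

$$c_{j,m}=x_{j,m}+m\sqrt{2x_{j,m}}+m^2,\qquad \hat s_{j,m}=\sup\{s>0:W_{j,m}(s)\le c_{j,m}\}.$$

For $k\ge1$, let $x_k=\log\{2k(k+1)/\delta\}$ and $\bar u_k=(k+\sqrt{2kx_k}+2x_k)/n$. The bound is

$$\widehat B_{p}(\alpha)=\min_{(j,m)}\ \frac{X^p_{n-k+1,n}}{1-p\hat s_{j,m}}\Big(1\vee\frac{\bar u_k}{\alpha}\Big)^{p\hat s_{j,m}},\qquad k=k(j+m). \tag{3}$$

A term with $p\hat s_{j,m}\ge1$ is read as $+\infty$, and so is an empty minimum. Each term has the form of the indirect estimator in [1, Equation (21)]. The difference is that the slope comes from the observations below the anchor.

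**Theorem 3.** *For every $n\ge2$, $\delta\in(0,1)$ and continuous $F$ on $(0,\infty)$, with probability at least $1-\delta$,*

$$\mathtt{CTM}_p(1-\alpha)\le\widehat B_p(\alpha)$$

*simultaneously for all $\alpha\in(0,1)$ and all $p>0$ for which (M$_p$) holds.*

Suppose that the monotonicity of $\Psi_p$ is only trusted for losses above a known value $x_0$. The same proof then applies, with the minimum restricted to windows such that $X_{n-k(j)+1,n}>x_0$.

### 2.4. Optimality at each distribution

Let $F\in\mathcal V_p$ and $s>\gamma_\infty$. Put

$$y_s=\inf\{y>0:\gamma(y)<s\},\qquad \omega_s(y)=\big(1-\gamma(y)/s\big)_+ .$$

The *Pareto continuation* $F^s$ is the distribution with log-quantile curve

$$f^s(y)=f(y)+s\int_0^y\omega_s(x)\,dx .$$

It agrees with $F$ up to the level $y_s$ and has constant local index $s$ afterwards. By Lemma 8 below, the Kullback–Leibler divergence of $F$ with respect to $F^s$ is

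$$\mathcal K(s)=\int_0^\infty\phi(\omega_s(y))\,e^{-y}\,dy .$$

Under (V), $\mathcal K$ is finite and continuous on $(\gamma_\infty,\infty)$, and it increases strictly from $0$ to $\infty$.

We work in the regime

$$n\alpha_n=O(1),\qquad t_n:=\log(1/\delta_n)\to\infty,\qquad t_n=o(n). \tag{4}$$

There is no lower restriction on $\alpha_n$, and $\delta_n$ may vanish arbitrarily slowly. Write $C_n(F)$ for $\mathtt{CTM}_p(1-\alpha_n)$ under $F$, and $\widehat B_n$ for the bound (3) computed with $\alpha_n$ and $\delta_n$. Define $s_n$ and $R_n(F)$ by

$$n\,\mathcal K(s_n)=t_n,\qquad R_n(F)=\log\frac{C_n(F^{s_n})}{C_n(F)} . \tag{5}$$

Since $s_n\to\gamma_\infty$, the number $R_n(F)$ is positive and finite for large $n$. The main result states that it is exactly the cost of a guaranteed extrapolation.

**Theorem 4.** *Assume (4) and let $F\in\mathcal V_p$.*

*(i) For every sequence $\widetilde B_n$ of $\delta_n$-honest bounds on $\mathcal V_p$ and every $\varepsilon>0$,*

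$$\mathbb P_F\Big(\log\frac{\widetilde B_n}{C_n(F)}\ge(1-\varepsilon)R_n(F)\Big)\to1 .$$

*(ii) Suppose that $t_n/\log\log n\to\infty$, or that $F$ satisfies (S), or that $F$ is a Pareto distribution. Then*

$$\frac{\log\{\widehat B_n/C_n(F)\}}{R_n(F)}\to1\quad\text{in probability.}$$

The competitor in (i) may be designed for $F$, and it only has to be honest on $\mathcal V_p$. Our bound does not know $F$ and is honest under (M$_p$). Neither the adaptation nor the weaker assumption costs anything to first order. In particular, under the conditions of (ii), $\widehat B_n/C_n(F)\to1$ in probability as soon as some $\delta_n$-honest bound has this property.

The growth condition on $t_n$ cannot be weakened.

**Theorem 5.** *Assume (4) and $\liminf t_n/\log\log n<\infty$. For every sequence $\widetilde B_n$ of $\delta_n$-honest bounds on $\mathcal V_p$, there are $F\in\mathcal V_p$ with $\gamma_\infty>0$ and $c>0$ such that, for infinitely many $n$,*

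$$\mathbb P_F\Big(\log\frac{\widetilde B_n}{C_n(F)}\ge(1+c)R_n(F)\Big)\ge\frac13 .$$

Thus, in the regime (4), a single honest procedure can attain $R_n(F)$ at every $F\in\mathcal V_p$ if and only if $t_n/\log\log n\to\infty$.

For a second-order term of power type, the cost is explicit. In the notation of [1], the constants below are $\beta=|\rho_2|$ and $c=c_2$.

**Corollary 6.** *Let $F\in\mathcal V_p$ satisfy (S), with $\gamma_\infty>0$ and $\gamma(y)-\gamma_\infty\sim ce^{-\beta y}$ for some $c,\beta>0$. Let $n\alpha_n=O(1)$.*

*(i) Under (4), $\log\{\widehat B_n/C_n(F)\}$ is equivalent in probability to*

$$R_n(F)\sim p\,c^{\frac1{1+2\beta}}\left(\frac{\gamma_\infty^2(1+\beta)(1+2\beta)}{\beta^2}\,\frac{t_n}n\right)^{\frac\beta{1+2\beta}}\log\frac{(t_n/n)^{1/(1+2\beta)}}{\alpha_n}. \tag{6}$$

*(ii) Let $\delta\in(0,1)$ be fixed and put $r_n=n^{-\beta/(1+2\beta)}\log(n^{-1/(1+2\beta)}/\alpha_n)$. Then*

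$$\log_+\{\widehat B_n/C_n(F)\}=O_P(r_n).$$

*Conversely, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, every $\delta$-honest bound on $\mathcal V_p$ satisfies*

$$\mathbb P_F\big(\log\{\widetilde B_n/C_n(F)\}\ge c_\varepsilon r_n\big)\ge1-\delta-\varepsilon .$$

Part (ii) holds at each fixed $F$. It is therefore compatible with the uniform lower bounds of [2, 7, 9].

## 3. Illustration on classical distributions

The curve $f$ is concave when $\log X$ has a log-concave density, because $\log X$ then has a nondecreasing hazard rate. Table 1 shows that this is the case for the families simulated in [1], with the same parameterization, and for two lighter-tailed families.

| Distribution | Log-density of $\log X$ at $z$, up to a constant | $\gamma_\infty$ | $\rho$ |
|---|---|---|---|
| Pareto | $-\theta z$, for $z\ge0$ | $1/\theta$ | none |
| Absolute Student | $z-\frac{\nu+1}2\log(1+e^{2z}/\nu)$ | $1/\nu$ | $-2/\nu$ |
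| Fréchet | $-\theta z-e^{-\theta z}$ | $1/\theta$ | $-1$ |
| Inverse gamma | $-\zeta z-e^{-z}$ | $1/\zeta$ | $-1/\zeta$ |
| Burr | $\zeta z-(\theta+1)\log(1+e^{\zeta z})$ | $1/(\zeta\theta)$ | $-1/\theta$ |
| Generalized Pareto | $z-(1+1/\xi)\log(1+\xi e^z)$ | $\xi$ | $-\xi$ |
| Fisher–Snedecor | $\frac{\nu_1}2z-\frac{\nu_1+\nu_2}2\log(1+\nu_1e^z/\nu_2)$ | $2/\nu_2$ | $-2/\nu_2$ |
| Weibull | $z/\theta-e^{z/\theta}$ | $0$ | $0$ |
| Lognormal | $-z^2/(2\sigma^2)$ | $0$ | $0$ |

*Table 1: Distributions covered by Theorems 3 and 4 when $p\gamma_\infty<1$.*

In the six rows with $\rho<0$, the local index is a convergent power series in $e^{\rho y}$ for large $y$, with nonzero linear term. Hence (S) holds and Corollary 6 applies. For the Burr distribution, $\gamma(y)=\gamma_\infty/(1-e^{\rho y})$, so $c=\gamma_\infty$ in (6). The results hold for $\rho$ arbitrarily close to zero, which is where the bias-reduced estimators compared in [1] fail.

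For the Weibull distribution, $f(y)=\theta\log y$ and $\mathcal K(s)\sim e^{-y_s}/y_s^2$ as $s\to0$. Take $\alpha_n=1/(2n)$, the level used in [1], and $t_n\to\infty$ with $\log t_n=o(\log\log n)$. Then $\log(1/\alpha_n)-y_{s_n}\sim2\log\log n$, and a Taylor expansion gives

$$R_n(F)\sim2p\theta\Big(\frac{\log\log n}{\log n}\Big)^2 .$$

The same bound is thus consistent and optimal for this light tail, without being told that the tail is light.

## 4. Conclusion

Monotonicity of $\Psi_p$ turns the extrapolation of the ES and the CTM into a finite-sample guarantee that needs no choice of anchor. On $\mathcal V_p$, the cost of this guarantee is given by the Pareto continuation at Kullback–Leibler divergence $\log(1/\delta)/n$. One explicit bound attains this cost under the conditions of Theorem 4(ii).

The results assume independent observations, and the optimality statements are asymptotic. We have not run a numerical study, and the bound may be conservative in small samples. The exact constant at a fixed confidence level remains open, as does the optimal accuracy at distributions that satisfy (M$_p$) but not (V).

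## Appendix A. Preliminary results

Let $U_{1,n}<\dots<U_{n,n}$ be uniform order statistics. Put $Y_i=\log(1/U_{i,n})$, $Y_{n+1}=0$ and $E_i=i(Y_i-Y_{i+1})$. By Rényi's representation [22], $E_1,\dots,E_n$ are independent standard exponential variables. We may assume that $X_{n-i+1,n}=\exp f(Y_i)$, so that

$$Z_i=i\{f(Y_i)-f(Y_{i+1})\}. \tag{A.1}$$

A bar over $E$ denotes a mean over a block.

**Lemma 7.** *(i) If $k\to\infty$, then $\max_{k\le i\le n}|Y_i-\log(n/i)|=O_P(k^{-1/2})$.*

*(ii) For $x>0$, $\mathbb P(nU_{k,n}>k+\sqrt{2kx}+2x)\le e^{-x}$.*

*(iii) For $m^2$ disjoint nonempty blocks and $x>0$,*

$$\mathbb P\Big(\sum_rN_r\phi\big((1-\bar E_r)_+\big)>x+m\sqrt{2x}+m^2\Big)\le e^{-x}.$$

*Proof.* (i) We have $Y_i=\sum_{l=i}^nE_l/l$ and $|\mathbb EY_i-\log(n/i)|\le1/i$. Kolmogorov's maximal inequality gives the claim.

(ii) For $k/n\le u<1$, the binomial Chernoff bound gives $\mathbb P(U_{k,n}>u)\le\exp\{-(nu-k)^2/(2nu)\}$. The choice $nu=k+\sqrt{2kx}+2x$ satisfies $(nu-k)^2\ge2nux$. The claim is trivial if this $u$ is at least one.

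(iii) The Chernoff bound $\mathbb P(\bar E_r\le1-w)\le e^{-N_r\phi(w)}$ shows that each term is stochastically smaller than a standard exponential variable. The sum is therefore stochastically smaller than $\chi^2_{2m^2}/2$. Apply the inequality $\mathbb P(\chi^2_d>d+2\sqrt{dx}+2x)\le e^{-x}$ of [19, Lemma 1]. ∎

Under (V), write $h_s=-\log(1-\omega_s)=\log_+(s/\gamma(\cdot))$. Then

$$\omega_s^2/2\le\phi(\omega_s)\le h_s^2/2 . \tag{A.2}$$

**Lemma 8.** *Assume (V) and $s>\gamma_\infty$. Under $F$, the log-likelihood ratio of the sample for $F$ against $F^s$ has mean $n\mathcal K(s)$ and variance at most $9n\int_0^\infty h_s^2e^{-y}dy$.*

*Proof.* At the point $f(y)$, the variable $\log X$ has hazard rate $1/\gamma(y)$ under $F$, and $\{1-\omega_s(y)\}/\gamma(y)$ under $F^s$. The cumulative hazards are $y$ and $y-\Omega(y)$, where $\Omega(y)=\int_0^y\omega_s$. The log-likelihood ratio of one observation is thus $h_s(Y)-\Omega(Y)$, with $Y$ standard exponential. Since $\mathbb E\,\Omega(Y)=\mathbb E\,\omega_s(Y)$, its mean is $\mathcal K(s)$.

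Integration by parts gives $\mathbb E\,\Omega^2(Y)=2\,\mathbb E[\Omega(Y)\omega_s(Y)]$. By the Cauchy–Schwarz inequality, $\|\Omega(Y)\|_2\le2\|\omega_s(Y)\|_2\le2\|h_s(Y)\|_2$. The variance bound follows. ∎

**Lemma 9.** *Assume (V), and let $s>\gamma_\infty$ tend to $\gamma_\infty$ along a sequence. There is $\eta_n\to0$ such that*

$$\int_{\{\omega_s>\eta_n\}}h_s^2e^{-y}dy=o(\mathcal K(s)).$$

*Consequently, $2\mathcal K(s)\sim\int\omega_s^2e^{-y}dy\sim\int h_s^2e^{-y}dy$.*

*Proof.* If $\gamma_\infty>0$, take $\eta_n=1-\gamma_\infty/s$. The domain of integration is then empty.

Suppose that $\gamma_\infty=0$. Fix $\eta\in(0,1)$ and let $z=\inf\{y:\omega_s(y)>\eta\}$, which tends to infinity. By (V), for large $n$,

$$h_s(z+x)\le-\log(1-\eta)+x+2\quad\text{for all }x\ge0 .$$

The integral of $h_s^2e^{-y}$ over $\{\omega_s>\eta\}$ is therefore $O(e^{-z})$. Also by (V), for each fixed $M$ we eventually have $\omega_s\ge\eta/2$ on $[z-M,\infty)$. Hence $\mathcal K(s)\ge\phi(\eta/2)e^{M-z}$. Since $M$ is arbitrary, the first claim holds for each fixed $\eta$, and so for some $\eta_n\to0$.

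The equivalences follow from (A.2), since $h_s\sim\omega_s$ uniformly on $\{0<\omega_s\le\eta_n\}$. ∎

In the rest of this appendix, (4) holds and $F\in\mathcal V_p$. We drop the index $n$ from $s_n$, $t_n$ and $\alpha_n$, and we write $\omega=\omega_s$, $y^*=y_s$ and $L=\log(1/\alpha)$. Let

$$A=\int_0^L\omega(y)\,dy,\qquad v(y)=\Big(\frac{2te^y}n\Big)^{1/2},\qquad g=\frac{\omega^2}{v^2}.$$

Three facts will be used repeatedly:

$$\int_0^\infty g\to1,\qquad \omega\le v,\qquad R_n(F)\ge psA . \tag{A.3}$$

The first is Lemma 9. The second holds because $\omega$ is nondecreasing, so that $\omega(y)^2e^{-y}\le\int_y^\infty\omega^2e^{-x}dx\le2t/n$. The third holds because $f^s-f\ge sA$ on $[L,\infty)$.

**Lemma 10.** *Let $z=z_n\ge0$ satisfy $\int_z^\infty g\ge1/3$, and put $\ell=L-z$. Then $v(z)\to0$, $\ell\to\infty$, and $\ell\,v(z)\le4A$ for large $n$. Moreover, for every $M\ge0$,*

$$\int_{z+M}^\infty g\le\kappa(M)\Big(\frac A{\ell\,v(z)}\Big)^2+o(1),\qquad \kappa(M):=\int_M^\infty(1+x)^2e^{-x}dx . \tag{A.4}$$

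*Proof.* By Lemma 9, $\int_y^\infty g\le\eta_n^2/v(y)^2+o(1)$ uniformly in $y$. Taking $y=z$ gives $v(z)\to0$. Hence $e^\ell=2t/\{n\alpha\,v(z)^2\}\to\infty$. Taking $y=L-1$ gives $\int_{L-1}^\infty g\to0$.

For $0\le x\le\ell-1$, the monotonicity of $\omega$ yields

$$\omega(z+x)\le\frac A{\ell-x}\le(1+x)\frac A\ell .$$

Since $v(z+x)^2=v(z)^2e^x$, this proves (A.4). Finally, take $M=0$. As $\kappa(0)=5$, we get $\{A/(\ell v(z))\}^2\ge1/15-o(1)$. ∎

**Lemma 11.** *Under any of the conditions of Theorem 4(ii), the integer $j^*=\lfloor y^*\rfloor$ satisfies $\log(1/\pi_{j^*})=o_P(t)$.*

*Proof.* Lemma 10 with $z=y^*$ gives $ne^{-y^*}=2t/v(y^*)^2\to\infty$, so $j^*<H$ for large $n$. By (2), $\pi_j\ge a_j/S_j^2\ge H^{-1}(H+2)^{-2}$. This settles the case $t/\log\log n\to\infty$. For a Pareto distribution, $j^*=0$ and $\pi_0\ge1/2$.

Assume (S). Then $y^*\to\infty$ and $\gamma(y^*)=s$ for large $n$. Put $\vartheta=-\gamma'/\gamma$. By (V), (S) and the uniform convergence theorem [5, Theorem 1.5.2], $\vartheta(y+x)/\vartheta(y)\to e^{\rho x}$ locally uniformly in $x$, and $\vartheta\to0$. Potter's bounds [5, Theorem 1.5.6] give $\vartheta(y+x)\le2e^{x/4}\vartheta(y)$ for large $y$ and all $x\ge0$. Since $h_s(y^*+x)=\int_{y^*}^{y^*+x}\vartheta$, Lemma 9 shows that $ne^{-y^*}\vartheta(y^*)^2\asymp t$.

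Let $\mu_j=\sqrt{ne^{-j}}\,\vartheta(j)$. Then $\mu_{j^*}\asymp\sqrt t$. Moreover, $\mu_{j+1}\le e^{-1/4}\mu_j$ for all $j\ge j_0$, where $j_0$ depends only on $F$.

By Lemma 7(i), with probability tending to one, $[Y_{i+1},Y_i]\subset[b-1/4,b+5/4]$ for all $i\in I(b,b+1)$ and all integers $1\le b<j^*$. On this event, (A.1) and concavity give

$$\gamma(b+5/4)\le\frac{\bar Z(b,b+1)}{\bar E(b,b+1)}\le\gamma(b-1/4).$$

Hence, for $j_0\le j\le j^*$ with $j_0$ large enough,

$$2c_1\vartheta(j)\le\int_{j-7/4}^{j-5/4}\vartheta\le\log\frac{\bar Z(j-3,j-2)}{\bar Z(j-1,j)}-\log\frac{\bar E(j-3,j-2)}{\bar E(j-1,j)}\le\int_{j-13/4}^{j+1/4}\vartheta\le c_2\vartheta(j),$$

for some constants $c_1,c_2>0$.

By Chebyshev's inequality, the second logarithm exceeds $c_1\vartheta(j)$ in absolute value with probability $O(\mu_j^{-2})$. The sum of these probabilities over $j_0\le j\le j^*$ is $O(1/t)$. With probability tending to one, we therefore have $D_j\asymp\mu_j$ simultaneously for these $j$. Then $S_{j^*}=O(1)$ and $1/a_{j^*}=O(\sqrt t)$, so $1/\pi_{j^*}=O(\sqrt t)$. ∎

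## Appendix B. Proofs of main results

**Proof of Proposition 1.** As $F$ is continuous, $q$ is strictly increasing and $\Psi_p>0$. The first claim then follows from (M$_p$). Let

$$G(y)=\log\mathtt{CTM}_p(1-e^{-y})=y+\log\int_y^\infty e^{pf(x)-x}dx .$$

This function is locally absolutely continuous, with $G'=1-e^{pf-G}=ps_p$ almost everywhere. By (1) and (M$_p$), for $y<y'$,

$$p\{f(y')-f(y)\}=G(y')-G(y)+\Psi_p(e^{-y})-\Psi_p(e^{-y'})\ge p\,s_p(y')(y'-y),$$

which is (i). Next, $G(y')\le G(y)+ps_p(y)(y'-y)_+$ for all $y,y'>0$, and $e^{G(y)}=e^{pf(y)}/\{1-ps_p(y)\}$. This gives (ii). ∎

**Proof of Theorem 3.** For each window, put $W^0_{j,m}=\sum_rN_r\phi((1-\bar E_r)_+)$. By (A.1) and (2), $\pi_j$ is a function of $\{E_i:i\ge k(j)\}$. The statistic $W^0_{j,m}$ is a function of $\{E_i:i<k(j)\}$. Applying Lemma 7(iii) conditionally on the first family gives

$$\mathbb P\big(W^0_{j,m}>c_{j,m}\text{ for some window}\big)\le\mathbb E\sum_{j,m}\frac{\delta\pi_j}{2m(m+1)}\le\frac\delta2 .$$

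By Lemma 7(ii), $\mathbb P(U_{k,n}>\bar u_k\text{ for some }k)\le\delta/2$. Work outside these two events, which depend on neither $p$ nor $\alpha$.

Let $p$ satisfy (M$_p$). Take a window and put $k=k(j+m)$. Every index $i$ in the window satisfies $Y_i\le Y_k$. Proposition 1(i) and (A.1) then give

$$Z_i\ge s_p(Y_i)E_i\ge s_p(Y_k)E_i .$$

Therefore $W_{j,m}(s_p(Y_k))\le W^0_{j,m}\le c_{j,m}$, which implies $s_p(Y_k)\le\hat s_{j,m}$.

Apply Proposition 1(ii) with $u=U_{k,n}$, for which $q(1-u)=X_{n-k+1,n}$. The right-hand side is nondecreasing in $s$ and in the ratio $u/\alpha$. Hence every term in (3) is at least $\mathtt{CTM}_p(1-\alpha)$. ∎

In the next two proofs we use the notation of (A.3). We also use the following formula, valid when $\gamma_\infty<r<1/p$ and $y_r\le L$:

$$\frac1p\log C_n(F^r)=f^r(L)-\frac1p\log(1-pr),\qquad f^r(L)=f(y_r)+r(L-y_r). \tag{B.1}$$

**Proof of Theorem 4(i).** Fix $\varepsilon\in(0,1/2)$. Let $z$ be a median of the finite measure $g(y)\,dy$, and put $d=\omega(z)>0$. Lemma 10 applies to $z$. Together with (A.3), it gives $z<L$ for large $n$, and

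$$d\le v(z)\to0,\qquad v(z)=o(A).$$

Set $s'=s(1-\varepsilon d)$. Then $\gamma(z)<s'<s$, so $F^{s'}\in\mathcal V_p$ and $y_{s'}\le z$. Moreover,

$$\omega_{s'}=\frac{(\omega-\varepsilon d)_+}{1-\varepsilon d}.$$

On $(0,z]$, which carries half of the mass of $g$, we have $(\omega-\varepsilon d)_+\le(1-\varepsilon)\omega$. Lemma 9, applied to $s$ and to $s'$, therefore yields

$$n\mathcal K(s')\le\{1-\varepsilon/2+o(1)\}\,t .$$

By Lemmas 8 and 9, the log-likelihood ratio for $F$ against $F^{s'}$ has variance $O(t)$. It is thus at most $(1-\varepsilon/4)t$ with $\mathbb P_F$-probability tending to one. Honesty at $F^{s'}$ now gives

$$\mathbb P_F\big(\widetilde B_n<C_n(F^{s'})\big)\le o(1)+e^{(1-\varepsilon/4)t}\,\delta_n\to0 .$$

It remains to compare the two continuations. By (B.1),

$$\frac1p\log\frac{C_n(F^s)}{C_n(F^{s'})}=s\int_0^L\min(\omega,\varepsilon d)\,dy+O(sd).$$

The integral over $(0,z]$ is at most $\int_0^zv\le2v(z)$. The integral over $[z,L]$ is at most $\varepsilon A$, because $d\le\omega$ there. The right-hand side is therefore at most $\{\varepsilon+o(1)\}sA$. Since $R_n(F)\ge psA$ and $\varepsilon$ is arbitrary, the result follows. ∎

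**Proof of Theorem 4(ii).** By Theorem 3, part (i) applies to $\widehat B_n$. It is thus enough to prove the upper inequality, and a single window will suffice.

Fix $\varepsilon\in(0,1)$. Put $v_*=v(y^*)$, $\ell=L-y^*$ and $\bar\omega=A/\ell$. By Lemma 10, $v_*\to0$, $\ell\to\infty$ and $\bar\omega\ge v_*/4$ for large $n$. Define

$$\sigma=\min(\varepsilon\bar\omega,2v_*),\qquad s'=s(1+\sigma),$$

so that $\varepsilon v_*/4\le\sigma\le2v_*$.

*Step 1: localization.* Choose $M$ with $e^{-M}\le1/2$ and $\kappa(M)\le\varepsilon^2/8$. We claim that, for large $n$,

$$\int_{y^*}^{y^*+M}\frac{(\omega+\sigma)^2}{v^2}\,dy\ge1+\frac{\varepsilon^2}{64}. \tag{B.2}$$

If $\sigma=2v_*$, the integral is at least $4(1-e^{-M})\ge2$. Otherwise $\sigma=\varepsilon\bar\omega$. Using $(\omega+\sigma)^2\ge\omega^2+\sigma^2$, (A.3) and (A.4), the integral is then at least

$$1-o(1)+\Big(\frac{\varepsilon^2}2-\kappa(M)\Big)\frac{\bar\omega^2}{v_*^2}\ge1+\frac{3\varepsilon^2}{128}-o(1).$$

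This proves (B.2).

*Step 2: the slope.* Fix an integer $m\ge M+2$ such that $e^{-2/m}(1+\varepsilon^2/64)>1$. Consider the window $(j,m)$ with $j=\lfloor y^*\rfloor$. Since $ne^{-y^*}=2t/v_*^2\to\infty$, its blocks are nonempty for large $n$, and

$$N_r\sim ne^{-b_r}(1-e^{-1/m}),\qquad \bar E_r=1+O_P(v_*/\sqrt t)=1+o_P(v_*).$$

By Lemma 7(i), with probability tending to one, $Y_{i+1}\ge b_r-1/m$ for every $r$ and every $i$ in block $r$. Consider only the blocks with $b_r-1/m>y^*$, and write $\omega_r=\omega(b_r-1/m)$. For these blocks, concavity and (A.1) give

$$\bar Z_r\le\gamma(b_r-1/m)\,\bar E_r=s(1-\omega_r)\bar E_r .$$

Here $\omega_r=O(v_*)$ by (A.3), and $\sigma\asymp v_*\to0$. Hence

$$1-\bar Z_r/s'\ge(\omega_r+\sigma)\{1-o_P(1)\}.$$

The intervals $[b_r-2/m,\,b_r-1/m]$ attached to these blocks cover $[y^*,y^*+M]$. On each of them $\omega\le\omega_r$, and the integral of $ne^{-y}$ is equivalent to $e^{2/m}N_r$. Using $\phi(w)\ge w^2/2$ and then (B.2), we obtain

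$$W_{j,m}(s')\ge\{1-o_P(1)\}\,e^{-2/m}\,\frac n2\int_{y^*}^{y^*+M}(\omega+\sigma)^2e^{-y}dy\ge\{1-o_P(1)\}\,e^{-2/m}\Big(1+\frac{\varepsilon^2}{64}\Big)t .$$

By Lemma 11, $c_{j,m}=t\{1+o_P(1)\}$. Therefore $\hat s_{j,m}\le s'$ with probability tending to one.

*Step 3: extrapolation.* The anchor index $k=k(j+m)$ satisfies $k\asymp t/v_*^2$. Since $n\alpha=O(1)$, we also have $\log k\le\ell+O(1)$. Thus $x_k/k\to0$ and

$$\sqrt{x_k/k}=O(v_*\sqrt\ell)=o(A).$$

By Lemma 7(i), $\log(\bar u_k/\alpha)=L-Y_k+o_P(A)$. This quantity is positive for large $n$, and $Y_k\ge y^*$ with probability tending to one.

The line of slope $s$ through $(y^*,f(y^*))$ lies above $f$, so $f(Y_k)\le f(y^*)+s(Y_k-y^*)$. Combining this with (3) and Step 2, with probability tending to one,

$$\frac1p\log\widehat B_n\le f(y^*)+s\ell+s\sigma\ell-\frac1p\log(1-ps')+o_P(sA).$$

We have $\sigma\ell\le\varepsilon A$. Replacing $s'$ by $s$ in the logarithm costs $O(s\sigma)=o(sA)$. By (B.1),

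$$\log\widehat B_n\le\log C_n(F^s)+\{\varepsilon+o_P(1)\}\,psA .$$

Since $psA\le R_n(F)$ and $\varepsilon$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 5.** We use a multiple-hypothesis argument of the type found in [2, 9], and repeat it at increasing sample sizes. Restrict $n$ to an infinite set on which $t=t_n\le C\log\log n$, with $C\ge1$. Put $\eta=1/(8C)$ and fix $s_0\in(0,1/p)$.

*Step 1: one sample size.* Let $F_0$ have a nonincreasing local index with finitely many values, all in $(s_0/2,s_0]$. Let $s$ be the last of these values. For large $n$, put $N=\lceil e^{3\eta t}\rceil$ and

$$z_i=\tfrac14\log n+i(\log n)^{1/3}\le\tfrac12\log n,\qquad 1\le i\le N .$$

Let $F_i$ agree with $F_0$ up to the level $z_i$ and have local index $s(1-w_i)$ afterwards, where

$$ne^{-z_i}\phi(w_i)=(1+\eta)t .$$

Then $\max_iw_i\to0$ and $F_i^s=F_0$. Write $\mathbb P_i$ for the law of the sample under $F_i$, and $\Lambda_i$ for the log-likelihood ratio for $F_i$ against $F_0$. By Lemma 8, the events

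$$\mathcal C_i=\{t\le\Lambda_i\le(1+2\eta)t\}$$

satisfy $\mathbb P_i(\mathcal C_i)\to1$ uniformly in $i$.

Put $e_i=w_i/(1-w_i)$. As a function of the level $y$ under $F_0$, the density ratio $\lambda_i=dF_i/dF_0$ equals $1$ for $y<z_i$, and $(1+e_i)e^{-e_i(y-z_i)}$ afterwards. In the latter range, $|\lambda_i-1|\le e_i(1+y-z_i)$. For $i\ne l$, it follows that

$$n\Big|\int\lambda_i\lambda_le^{-y}dy-1\Big|=n\Big|\int(\lambda_i-1)(\lambda_l-1)e^{-y}dy\Big|=O\big(t(1+|z_i-z_l|)e^{-|z_i-z_l|/2}\big),$$

which tends to zero uniformly. Hence $\mathbb E_ie^{\Lambda_l}\le2$ for large $n$. By Markov's inequality, $\sum_{l\ne i}\mathbb P_i(\mathcal C_l)\le2Ne^{-t}\to0$.

Let $\mathcal D=\{\widetilde B_n<C_n(F_0)\}$, and suppose that $\mathbb P_i(\mathcal D)\ge1/2$ for every $i$. The events $(\mathcal D\cap\mathcal C_i)\setminus\bigcup_{l\ne i}\mathcal C_l$ are disjoint, and for large $n$ the $i$-th one has $\mathbb P_i$-probability at least $1/3$. Therefore

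$$\mathbb P_0(\mathcal D)\ge\tfrac13Ne^{-(1+2\eta)t}\ge\tfrac13e^{\eta t}\delta_n>\delta_n ,$$

which contradicts honesty. So there is an $i$ with $\mathbb P_i(\widetilde B_n\ge C_n(F_0))>1/2$.

For this $F_i$, the solution $s_n$ of (5) lies between $s(1-w_i)$ and $s$, and

$$s_n-s(1-w_i)\sim\frac{sw_i}{\sqrt{1+\eta}} .$$

Since $\log(1/\alpha_n)-z_i\to\infty$, formula (B.1) gives

$$\log\frac{C_n(F_0)}{C_n(F_i)}\sim psw_i\{\log(1/\alpha_n)-z_i\}\sim\sqrt{1+\eta}\;R_n(F_i).$$

Thus, for every large $n$ in our set, some $F_i$ satisfies

$$\mathbb P_i\Big(\log\frac{\widetilde B_n}{C_n(F_i)}\ge(1+\eta/3)R_n(F_i)\Big)>\frac12 . \tag{B.3}$$

*Step 2: iteration.* Start from the Pareto distribution with index $s_0$. Apply Step 1 repeatedly at sample sizes $n_1<n_2<\cdots$, each time taking the previous output as the new $F_0$. If the sizes grow fast enough, all local indices stay in $(s_0/2,s_0]$. They converge to the local index of some $F\in\mathcal V_p$ with $\gamma_\infty\ge s_0/2$.

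This $F$ agrees with the output of stage $r$ up to the level $\frac14\log n_{r+1}$. Consider all distributions of $\mathcal V_p$ with this property and with local index in $[s_0/2,s_0]$. As $n_{r+1}\to\infty$, the following converge to their values at stage $r$, uniformly over these distributions:

- the law of the sample of size $n_r$, in total variation;
- $C_{n_r}$, by dominated convergence, since $ps_0<1$;
- $\mathcal K$, locally uniformly, and therefore $s_{n_r}$ and $R_{n_r}$.

Choosing each $n_{r+1}$ large enough, (B.3) remains true for $F$ at every $n_r$, with $\eta/4$ in place of $\eta/3$ and $1/3$ in place of $1/2$. ∎

**Proof of Corollary 6.** We first evaluate (5) when $t=o(n)$ is bounded away from zero. Put $\Delta=s_n-\gamma_\infty$ and $y^*=y_{s_n}$. Then $\Delta\sim ce^{-\beta y^*}$, and $\omega_{s_n}(y^*+x)/\Delta\to(1-e^{-\beta x})/\gamma_\infty$ boundedly for $x\ge0$. Hence

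$$\frac tn\sim\frac{\Delta^2e^{-y^*}}{2\gamma_\infty^2}\int_0^\infty(1-e^{-\beta x})^2e^{-x}dx\sim\frac{\beta^2\,c^{-1/\beta}\,\Delta^{2+1/\beta}}{\gamma_\infty^2(1+\beta)(1+2\beta)} .$$

In particular $e^{-y^*}\asymp(t/n)^{1/(1+2\beta)}$, and $\ell=\log(1/\alpha_n)-y^*\to\infty$. Uniformly in $y\ge y^*$,

$$f(y)=f(y^*)+\gamma_\infty(y-y^*)+O(\Delta).$$

With (B.1), this gives $R_n(F)=p\Delta\ell+O(\Delta)$, which is (6). Part (i) now follows from Theorem 4(ii).

For (ii), suppose that the $O_P$ statement fails. Then there is $M_n\to\infty$ such that $\log\{\widehat B_n/C_n(F)\}>M_nr_n$ with probability bounded away from zero, along a subsequence. Choose $t_n\to\infty$ with $t_n\le\min(M_n,\log n)$. The bound (3) is nonincreasing in $\delta$. It is therefore eventually at most the bound computed with $\delta_n=e^{-t_n}$. By (i), the log-ratio of the latter to $C_n(F)$ is $O_P(t_n^{\beta/(1+2\beta)}r_n)=o_P(M_nr_n)$. This is a contradiction.

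For the converse, take $t=2\varepsilon^2$ in (5). By Pinsker's inequality, the laws of the sample under $F$ and $F^{s_n}$ are within $\varepsilon$ in total variation. Honesty at $F^{s_n}$ gives $\mathbb P_F(\widetilde B_n\ge C_n(F^{s_n}))\ge1-\delta-\varepsilon$. By (6), $\log\{C_n(F^{s_n})/C_n(F)\}\asymp r_n$. ∎
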